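\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\head}[1]{\par\vspace{0.3cm}\noindent\textbf{#1}}
\newcommand{\gap}{\par\vspace{0.3cm}\noindent}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\med}{med}

\title{How Much Surjectivity Does\\ Continuous Classification Aggregation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study independent and zero unanimous aggregation of a continuum of fuzzy classifications of $m$ objects into $p$ types, when the social classification has to give each type only $\theta\le1$ units instead of one. Call a rule weightless if, for every weighted arithmetic mean and every type, it sometimes gives a share arbitrarily near $0$ where the mean gives a share arbitrarily near $1$. For $m>p\ge2$, weightless rules exist iff $\theta\le2/p$. For $m>p\ge3$ and larger $\theta$, nearly unanimous support under suitable finitely additive weights secures a share of $(p\theta-2)/(p-2)$ on average over the types, and this is best possible. For $m=p\ge6$, the threshold lies between $\frac12$ and $\frac12+\frac1{p-3}$. For symmetric and neutral rules that work for every number of objects, we also find, asymptotically as $\theta\to0$, the largest multiple of a weighted mean that the rule must contain.

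\tableofcontents

\newpage
\section{Introduction}
Building on Kasher and Rubinstein (1997) \cite{kr97}, Maniquet and Mongin (2016) showed in \cite{mm16} that a finite society which classifies objects into at least three types, object by object and respecting unanimity, needs a dictator if no type may be left empty. Cailloux-Hervouin-Ozkes-Sanver (2024) \cite{c24} weakened the unanimity condition. Filmus (2026) \cite{f26} required surjectivity only with high probability, and Fioravanti-Kurata-Stamatis (2026) \cite{fks26} allowed society to put an object into several types.

\vspace{0.3cm}

In the fuzzy version of the problem, each object is a unit to be divided among the types, and surjectivity asks that each type receive at least one unit. Using Acz\'el-Ng-Wagner (1984) \cite{anw84}, Fioravanti (2025) proved in \cite{f25} that, with at least three objects, optimality, independence and zero unanimity characterize the weighted arithmetic means. Meng (2025) carried this to a continuum of individuals in \cite{m25}. The revision \cite{m26} of that paper allows finitely additive weights, as is necessary for measurable profiles, and shows that optimality is redundant when $p\ge3$. For $p=2$ it gives two non-optimal rules, both of which stay within $\frac12$ of the arithmetic mean.

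\vspace{0.3cm}

With three or more types, then, it is surjectivity that forces an independent and zero unanimous rule to attach weights to individuals. The proofs use this requirement at full strength, since they turn its inequalities into a Cauchy equation. We ask how far it can be lowered before the weights disappear. Individuals still give every type one unit, but society has to give only $\theta$.

\vspace{0.3cm}

We test for weights in an undemanding way: under some weighting of the population, nearly unanimous support for a type should secure a positive share for it. When $m>p$, we construct a rule with $\theta=2/p$ that fails this test on every type, and we prove that no rule with a larger $\theta$ does so. For $m>p\ge3$, the share that can be guaranteed on average over the types grows linearly from $0$ at $\theta=2/p$ to $1$ at $\theta=1$. For $p=2$ the threshold equals $1$, so our example lives in the original model of \cite{m25}. It shows that, with two types and without optimality, a symmetric, coherent and anonymous rule can be at the largest possible distance from every weighted mean.

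\vspace{0.3cm}

Two further results complete the picture. When $m=p$, the threshold tends to $\frac12$ as $p$ grows, so a single extra object lowers it from about $\frac12$ to $2/p$. Also, for symmetric and neutral rules that work for every number of objects, $\theta>2/p$ forces the rule to be a mixture with a weighted mean as one ingredient. In the worst case, that ingredient has proportion $(1+o(1))(\theta-2/p)/\ln(1/\theta)$ as $\theta\to0$. We know of no earlier result on this relaxation of surjectivity.

\vspace{0.3cm}

\textbf{Section \ref{ack}} credits the ideas that we borrow. \textbf{Section \ref{model}} sets up the model, \textbf{Section \ref{eg}} illustrates it, and \textbf{Section \ref{results}} contains the statements. The appendix contains the proofs.

\section{Acknowledgements}\label{ack}
\begin{itemize}
\item The lower bounds follow the strategy of Kalton and Roberts (1983) \cite{kr83}. One obtains many small sets by duality, as in Kelley (1959) \cite{k59}, cuts them into pieces, and rearranges the pieces into disjoint families. Their concentrators cut each set into at least three pieces; compare the constant $\frac13$ in \cite[Lemma 2.4]{fz04}, attributed there to Louveau. The threshold $2/p$ needs two pieces. For this we orient the edges of sparse random graphs, an idea familiar from cuckoo hashing \cite{pr04}.
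\item The main example rests on a pathological submeasure, in the tradition of Herer and Christensen (1975) \cite{hc75} and Talagrand (1980) \cite{t80}. Taking a median with $\frac12$ to keep two types surjective appears in \cite[Proposition 2]{m26}. Anonymity comes from sets whose translates always overlap, as in Rudin (1972) \cite{r72}.
\item The upper bound in Theorem 4 uses the standard random example of a logarithmic gap between integral and fractional covers.
\end{itemize}

\section{Model}\label{model}
Let $I=[0,1]$ be the set of individuals, with Lebesgue measure $\lambda$. Functions on $I$ are measurable, and equalities and inequalities between them are meant $\lambda$-a.e. Write $\mc F$ for the functions $I\to[0,1]$, $\one_A$ for the indicator of $A$, and $[n]=\{1,\dots,n\}$.

\gap There is a set $X$ of $m\ge3$ objects, and there are $p$ types, where $2\le p\le m$. Let $\Delta\subseteq\mathbb R^p$ be the simplex with vertices $\e_1,\dots,\e_p$. A \textsl{row} is a function $r\colon I\to\Delta$, with coordinates $r_t\in\mc F$. It records all the opinions on one object. A \textsl{profile} $c\in\mc C^I$ assigns a row $c(x)$ to each object so that
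\[\sum_{x\in X}c(x)_t\ge1\quad\text{for every type }t.\]
Every row $r$ occurs at every object, since the other objects can be given the row with coordinates $(1-r_t)/(p-1)$. A \textsl{rule} is a map $\alpha\colon\mc C^I\to\Delta^X$. Throughout, $0<\theta\le1$.

\head{Assumption 1} ($\theta$-Surjectivity)\textbf{.} We have $\sum_{x\in X}\alpha(c)(x)_t\ge\theta$ for all $c$ and $t$.

\gap The $1$-surjective rules are the \textsl{fuzzy classification aggregation functions (FCAFs)} of \cite{m25}.

\head{Assumption 2} (Independence)\textbf{.} There are maps $R_x$ from rows to $\Delta$ such that $\alpha(c)(x)=R_x(c(x))$ for all $c$ and $x$.

\head{Assumption 2'} (Symmetry)\textbf{.} The same holds with one map $R$ for all objects.

\head{Assumption 3} (Zero Unanimity)\textbf{.} If $c(x)_t=0$, then $\alpha(c)(x)_t=0$.

\head{Assumption 3'} (Coherence)\textbf{.} We always have $\essinf c(x)_t\le\alpha(c)(x)_t\le\esssup c(x)_t$.

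\gap A rule is \textsl{$\theta$-admissible} if it satisfies Assumptions 1, 2 and 3. We do not assume \textsl{optimality}, which asks that a type total on which all individuals agree be reproduced exactly.

\gap If $J$ and $J+\xi$ are disjoint measurable subsets of $I$, their \textsl{swap} exchanges $i$ and $i+\xi$ for $i\in J$ and fixes all other individuals. Let $\Gamma$ be the group generated by the swaps.

\head{Assumption 4} (Anonymity)\textbf{.} Rearranging the individuals by an element of $\Gamma$ does not change the outcome.

\head{Assumption 5} (Neutrality)\textbf{.} Permuting the types in a profile permutes them in the same way in the outcome.

\gap A \textsl{weighting} is a finitely additive probability $\nu$ on the measurable subsets of $I$ that vanishes on null sets. We write $\nu(f)=\int_If\,d\nu$, so that weightings are the positive linear functionals on $L^\infty(\lambda)$ with $\nu(1)=1$. The \textsl{weighted arithmetic mean} $\alpha_\nu$ is given by $\alpha_\nu(c)(x)_t=\nu(c(x)_t)$. For $p\ge3$ these are exactly the $1$-admissible rules \cite[Theorem 1]{m26}, although our proofs do not use this fact.

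\gap The \textsl{secured share} of type $t$ under $\alpha$ and $\nu$ is
\[s_t(\alpha,\nu)=\lim_{\epsilon\downarrow0}\ \inf\left\{\alpha(c)(x)_t\ \middle|\ c\in\mc C^I,\ x\in X,\ \alpha_\nu(c)(x)_t\ge1-\epsilon\right\}.\]
We call $\alpha$ \textsl{weightless} if $s_t(\alpha,\nu)=0$ for every type $t$ and every weighting $\nu$. The next proposition follows directly from the definition.

\head{Proposition 1.} For any rule $\alpha$, weighting $\nu$ and type $t$:
\begin{itemize}
\item if $\kappa\ge0$ and $\alpha\ge\kappa\alpha_\nu$ entrywise at every profile, then $s_t(\alpha,\nu)\ge\kappa$;
\item $\sup_{c,x}|\alpha(c)(x)_t-\alpha_\nu(c)(x)_t|\ge1-s_t(\alpha,\nu)$.
\end{itemize}

\section{An Illustration}\label{eg}
\noindent\textbf{Example 1.} Divide each object $x$ equally among the types $t$ for which $c(x)_t$ is not the zero function. A type either takes part in the division of at least two objects, or has an object assigned wholly to it by everybody. So this rule is $\frac2p$-admissible. It ignores the sizes of coalitions, but it is not weightless, because every secured share equals $\frac1p$.

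\head{Example 2.} To do worse, a rule must overrule coalitions that are large under whichever weighting we try. Divide $I$ into blocs of positive measure, one for each $10$-element subset of $[1000]$. Let $A_l$ be the union of the blocs whose subset omits $l$. Everybody belongs to $990$ of these coalitions, so every weighting gives one of them weight at least $0.99$. Yet no ten of them cover the population. This leaves room to award a share of only $0.1$ to a type supported by one of them. Theorem 2 exploits this at all scales at once.

\gap For a numerical instance of what follows, take $p=100$ and $\theta=\frac12$. With $100$ objects there is a weightless $\theta$-admissible rule. With $101$ objects, every $\theta$-admissible rule has a weighting under which the average secured share is at least $\frac{24}{49}$, and this number cannot be increased.

\section{Results}\label{results}
The lower bounds rest on three lemmas. The first says when surjectivity can be applied to a few rows alone.

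\head{Lemma 1.} Let $\alpha$ be $\theta$-admissible, let $y_1,\dots,y_q$ be distinct objects, and let $r^1,\dots,r^q$ be rows whose sum $\rho$ satisfies $\rho_t\ge1$. Then $\sum_jR_{y_j}(r^j)_t\ge\theta$ in each of the following cases:
\begin{itemize}
\item[(a)] $q\le m-p+1$;
\item[(b)] $q=3$, $m>p$ and $\rho_t\le2$;
\item[(c)] $\rho_{t'}\le1$ for every type $t'$.
\end{itemize}

\gap The second produces the weighting.

\head{Lemma 2.}
\begin{itemize}
\item[(a)] Let $\emptyset\ne\mc H\subseteq L^\infty(\lambda)$. Either some weighting is nonnegative on $\mc H$, or there are $h_1,\dots,h_N\in\mc H$, not necessarily distinct, with $\esssup\sum_lh_l<0$.
\item[(b)] Let $\alpha$ be $\theta$-admissible. There are a weighting $\nu$ and objects $y_1,\dots,y_p$, not necessarily distinct, with the following property. For each type $t$ and each $\delta>0$, there are rows $w^1,\dots,w^N$ such that
\[R_{y_t}(w^l)_t\le s_t(\alpha,\nu)+\delta\quad\text{for all }l,\qquad\frac1N\sum_{l=1}^N(1-w^l_t)\le\delta.\]
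\end{itemize}

\gap The third places the small functions $1-w^l_t$ on the edges of a graph and splits each between the two endpoints, without overloading any vertex.

\head{Lemma 3.} Let $D\ge2$ be an integer, let $\delta>0$, and let $b_1,\dots,b_N\in\mc F$ satisfy $\frac1N\sum_lb_l\le\epsilon$ for a constant $\epsilon<1/D$. There is a finite simple $D$-regular bipartite graph $(V,E)$ with the following random data: labels $\ell(e)$ for $e\in E$, each uniform on $[N]$; a set $E'\subseteq E$ with $\mathbb E|E'|\ge(1-\delta)|E|$; and functions $g_{v,e}\in\mc F$ for $v\in e\in E$. In every outcome,
\begin{itemize}
\item[(i)] $g_{v,e}+g_{v',e}=b_{\ell(e)}$ for every $e=vv'\in E'$;
\item[(ii)] $\sum_{e\ni v}g_{v,e}\le1$ for every $v\in V$;
\item[(iii)] if $\epsilon<D^{-3}$, then $g_{v,e}+g_{v',e'}\le1$ whenever $vv'\in E'$ and $e\ni v$, $e'\ni v'$ are edges other than $vv'$.
\end{itemize}

\head{Theorem 1.} Let $m>p\ge3$. For every $\theta$-admissible rule $\alpha$ there is a weighting $\nu$ such that
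\[\sum_{t\in T}s_t(\alpha,\nu)\ge p\theta-2\quad\text{for every set $T$ of $p-2$ types.}\]
In particular, the average of the $p$ secured shares is at least $\frac{p\theta-2}{p-2}$. If $\alpha$ is neutral, each of them is.

\gap The bound is attained for every $\theta\ge2/p$, even by anonymous rules. Their anonymity comes from the next lemma.

\head{Lemma 4.} For any nonempty countable set $\Omega$, there is a measurable partition $(I_\omega)_{\omega\in\Omega}$ of $I$ such that $\lambda(\gamma_1I_\omega\cap\dots\cap\gamma_qI_\omega)>0$ for all $\omega\in\Omega$, $q\ge1$ and $\gamma_1,\dots,\gamma_q\in\Gamma$.

\head{Theorem 2.} Let $p\ge2$. There is a map $G$ from rows to $\Delta$ such that, for every $m\ge p$, the symmetric rule $\beta(c)(x)=G(c(x))$ is $\frac2p$-admissible, anonymous, neutral and weightless. If $p\ge3$, $\frac2p\le\theta\le1$ and $u=\frac{p\theta-2}{p-2}$, then $\alpha=u\alpha_\lambda+(1-u)\beta$ is $\theta$-admissible, symmetric, anonymous and neutral, and
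\[s_t(\alpha,\nu)\le\frac{p\theta-2}{p-2}\quad\text{for all $t$ and $\nu$.}\]

\gap The two theorems locate the threshold.

\head{Corollary 1.} Let $m>p\ge2$. A weightless $\theta$-admissible rule exists iff $\theta\le2/p$.

\head{Corollary 2.} Let $p=2$ and $m\ge3$. There is a symmetric, coherent, anonymous and neutral FCAF $\beta$ such that $\sup_{c,x}|\beta(c)(x)_1-\alpha_\nu(c)(x)_1|=1$ for every weighting $\nu$.

\gap The hypothesis $m>p$ is essential. By the next result, Theorem 1 fails for $m=p\ge5$.

\head{Theorem 3.} Let $m=p\ge3$.
\begin{itemize}
\item[(a)] For $\frac12\le\theta\le1$, there is a symmetric $\theta$-admissible rule with $s_t(\alpha,\nu)\le2\theta-1$ for all $t$ and $\nu$.
\item[(b)] If $p\ge6$, every $\theta$-admissible rule has a weighting $\nu$ with $s_t(\alpha,\nu)\ge2\theta-1-\frac2{p-3}$ for all $t$.
\end{itemize}

\gap Thus, for $m=p\ge6$, weightless rules exist when $\theta\le\frac12$ and do not exist when $\theta>\frac12+\frac1{p-3}$. We do not determine the exact threshold between these values.

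\gap Finally, we pass from nearly unanimous profiles to all profiles, for a narrower class of rules. A \textsl{$\theta$-scheme} is a map $R$ from rows to $\Delta$ whose symmetric rule is neutral and $\theta$-admissible for every $m\ge p$. Put
\[\kappa(R)=\sup\{\kappa\ge0\mid\text{for some weighting $\nu$, }R(r)_t\ge\kappa\,\nu(r_t)\text{ for all }r,t\}.\]
For $\kappa<1$, the condition says that the rule is a mixture of $\alpha_\nu$, in proportion $\kappa$, with another rule. Let $K(p,\theta)$ be the infimum of $\kappa(R)$ over all $\theta$-schemes.

\head{Theorem 4.} Let $p\ge3$. If $\theta\le2/p$, then $K(p,\theta)=0$. If $\theta>2/p$, then
\[K(p,\theta)\ge\max_{d\in\{3,\dots,p\}}\frac{\theta-2/d}{1+\ln d}>0.\]
As $\theta\to0$, uniformly over $p>2/\theta$,
\[K(p,\theta)=(1+o(1))\,\frac{\theta-2/p}{\ln(1/\theta)}.\]

\appendix
\section{Proofs}
The dependencies between the results are shown in Figure \ref{fig:logic}.

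\begin{figure}[h]
\centering
\begin{tabular}{rcl}
Lemmas 1, 2, 3&$\longrightarrow$&Theorem 1, Theorem 3(b), lower bound of Theorem 4\\[2pt]
Lemma 4&$\longrightarrow$&Theorem 2\\[2pt]
Theorem 2&$\longrightarrow$&Corollary 2, upper bound of Theorem 4\\[2pt]
Theorems 1, 2&$\longrightarrow$&Corollary 1
\end{tabular}
\caption{Dependencies}\label{fig:logic}
\end{figure}

\noindent We use two facts about graphs. For every $D\ge2$ there are finite $D$-regular graphs of arbitrarily large girth \cite{es63}, and their bipartite double covers have girth at least as large. Also, by K\"onig's theorem, the edges of a finite $D$-regular bipartite graph split into $D$ perfect matchings.

\subsection{Proof of Lemma 1}
\begin{proof}
Let $d_{t'}=\max\{1-\rho_{t'},0\}$ be the deficit of type $t'$, and let $|d|=\sum_{t'}d_{t'}$. Then $d_t=0$. We claim that $|d|\le m-q$. In case (a), $|d|\le p-1\le m-q$. In case (b), $\sum_{t'\ne t}\rho_{t'}\ge1$, so $\sum_{t'\ne t}\min\{\rho_{t'},1\}\ge1$ and $|d|\le p-2\le m-3$. In case (c), $|d|=p-q$.

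Give $y_j$ the row $r^j$. If $q<m$, fix $t'\ne t$ and give every remaining object the row
\[\frac{d+(m-q-|d|)\e_{t'}}{m-q}.\]
All deficits are filled, so this is a profile. By zero unanimity, the remaining objects contribute nothing to the social total of type $t$. That total is at least $\theta$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
(a) The set $Q=\{g\in L^\infty(\lambda)\mid\esssup g<0\}$ is an open convex cone. If it contains a convex combination of members of $\mc H$, it contains one with rational coefficients, and clearing denominators gives the second alternative. Otherwise, the Hahn-Banach theorem gives a nonzero continuous linear functional that is nonpositive on $Q$ and nonnegative on $\mc H$. This functional is positive, so it is a positive multiple of a weighting.

(b) Define
\[s_{x,t}(\nu)=\lim_{\epsilon\downarrow0}\ \inf\{R_x(r)_t\mid\nu(r_t)\ge1-\epsilon\},\qquad\sigma_{x,t}=\sup_\nu s_{x,t}(\nu).\]
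If $\nu\ge a\nu'$ with $a>0$, then $\nu(1-r_t)\le\epsilon$ implies $\nu'(1-r_t)\le\epsilon/a$, so $s_{x,t}(\nu)\ge s_{x,t}(\nu')$. Choose weightings $\nu_1,\nu_2,\dots$ with $\sup_ns_{x,t}(\nu_n)=\sigma_{x,t}$ for all $x,t$. Then $\nu=\sum_n2^{-n}\nu_n$ attains all these suprema, and $s_t(\alpha,\nu)=\min_x\sigma_{x,t}$. Let $y_t$ attain this minimum.

Fix $t$ and $\delta$, and apply (a) to
\[\mc H=\{1-w_t-\delta\mid w\text{ is a row and }R_{y_t}(w)_t\le\sigma_{y_t,t}+\delta\},\]
which is nonempty by zero unanimity. Suppose that a weighting $\nu'$ were nonnegative on $\mc H$. Every row with $\nu'(w_t)>1-\delta$ would then have $R_{y_t}(w)_t>\sigma_{y_t,t}+\delta$. This gives $s_{y_t,t}(\nu')>\sigma_{y_t,t}$, which is impossible. So the second alternative holds, and it supplies the rows.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
Call the case $\epsilon<D^{-3}$ \textsl{sparse}. After repeating the whole list $b_1,\dots,b_N$ enough times, we may assume that $k=\lceil\epsilon N\rceil$ satisfies $Dk<N$, and $D^3k<N$ in the sparse case. The vertices of the polytope $\{b\in[0,1]^N\mid\sum_lb_l\le k\}$ are the indicators of the sets $S\subseteq[N]$ with $|S|\le k$. Below, $S$ ranges over these sets. Triangulate the polytope without new vertices and take the barycentric coordinates of $(b_l(i))_l$. This gives $\pi_S\in\mc F$ with
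\[\sum_S\pi_S=1,\qquad\sum_{S\ni l}\pi_S=b_l.\]

Take a $D$-regular bipartite graph $(V,E)$ of girth greater than $2n$, where $n$ is chosen below. Label its edges independently and uniformly from $[N]$. Let $H_S$ be the subgraph formed by the edges with label in $S$. In the sparse case, let $H_S$ instead be the subgraph induced by the endpoints of those edges. Let $E'$ consist of the edges that lie on no cycle of any $H_S$.

If an edge $e$ lies on a cycle of $H_S$, then $H_S$ contains a path of $2n$ edges that starts at the left endpoint of $e$. The graph has at most $D^{2n}$ such paths. Outside the sparse case, a given path lies in $H_S$ with probability at most $(k/N)^{2n}$. In the sparse case, each of its $n+1$ left vertices must meet an edge with label in $S$. These events involve disjoint sets of edges, so the probability is at most $(Dk/N)^n$. Summing over $S$, we get
\[\mathbb P(e\notin E')\le2^N(Dk/N)^{2n}\quad\text{or}\quad\mathbb P(e\notin E')\le2^N(D^3k/N)^n,\]
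respectively. Choose $n$ so that the relevant bound is at most $\delta$.

Now fix a labelling. For each $S$, the edges of $H_S$ that belong to $E'$ form a forest. Choose a root in each of its trees. Say that $S$ \textsl{gives} each edge of $E'$ with label in $S$ to its endpoint farther from the root. Put
\[g_{v,e}=\sum_{S\text{ gives $e$ to $v$}}\pi_S.\]
An edge $e\in E'$ is given to exactly one endpoint if $\ell(e)\in S$, and to neither otherwise. This proves (i). A vertex can receive from $S$ only the edge to its parent, which proves (ii).

For (iii), it suffices to show that no $S$ gives both $e$ to $v$ and $e'$ to $v'$. If one did, $v$ and $v'$ would be vertices of the induced subgraph $H_S$, so $vv'$ would be an edge of the forest. It would join one of $v,v'$ to its parent, and that vertex could receive no other edge.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Take $\nu$ and $y_1,\dots,y_p$ from \textbf{Lemma 2}, and write $s_t=s_t(\alpha,\nu)$. Fix $T$, and let $\tau_0,\tau_1$ be the two types outside $T$. Choose two objects $z_0\ne z_1$ outside $\{y_t\mid t\in T\}$. Subscripts of $\tau$ and $z$ are read modulo $2$.

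Fix an integer $L\ge2$, put $D=L(p-2)$, and let $0<\delta<1/(pD)$. For each $t\in T$, take rows $w^{t,1},\dots,w^{t,N}$ as in \textbf{Lemma 2}, repeating the lists so that they have a common length. The functions
\[b_l=\max_{t\in T}\,(1-w^{t,l}_t)\]
have average at most $p\delta<1/D$. Apply \textbf{Lemma 3}, and fix an outcome with $|E'|\ge(1-\delta)|E|$. Split $E$ into perfect matchings indexed by $(h,t)\in[L]\times T$. Write $g_{v,h,t}$ for $g_{v,e}$, where $e$ is the edge of the matching $(h,t)$ at $v$.

We attach a chain of $L$ rows to each vertex. Let
\[P_{v,h}=\sum_{h'=1}^h\sum_{t\in T}g_{v,h',t}\qquad(0\le h\le L).\]
By (ii), $P_{v,h}\le1$. Hence, for $h\in[L]$,
\[r^{v,h}=P_{v,h-1}\,\e_{\tau_{h-1}}+\sum_{t\in T}g_{v,h,t}\,\e_t+(1-P_{v,h})\,\e_{\tau_h}\]
is a row. Let $a^{v,h}\in\Delta$ be its image under $R_{z_h}$ if $v$ is a left vertex, and under $R_{z_{h+1}}$ if $v$ is a right vertex.

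For $h<L$, the rows $r^{v,h}$ and $r^{v,h+1}$ are placed on different objects, and their shares of type $\tau_h$ add up to $1$. Since $m>p$, \textbf{Lemma 1}(a) gives
\begin{equation}\label{chain}a^{v,h}_{\tau_h}+a^{v,h+1}_{\tau_h}\ge\theta.\end{equation}
Next, let $vv'\in E'$ have label $l$ and belong to the matching $(h,t)$. The rows $r^{v,h}$ and $r^{v',h}$ are placed on $z_0$ and $z_1$ in some order, and we place $w^{t,l}$ on $y_t$. By (i), the three shares of type $t$ add up to $b_l+w^{t,l}_t$, which lies between $1$ and $2$. So \textbf{Lemma 1}(b) gives
\begin{equation}\label{edge}a^{v,h}_t+a^{v',h}_t\ge\theta-s_t-\delta.\end{equation}

Each coordinate of each $a^{v,h}$ occurs in at most one of the inequalities \eqref{chain} and \eqref{edge}, and all the coordinates add up to $L|V|$. Each $t\in T$ accounts for $L|V|/2$ edges of $E$. At most $\delta|E|$ edges are missing from $E'$, and the right side of \eqref{edge} is at most $1$. Adding the inequalities therefore yields
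\[L|V|\ge(L-1)|V|\theta+\frac{L|V|}2\sum_{t\in T}(\theta-s_t-\delta)-\delta|E|.\]
As $|E|=(p-2)L|V|/2$, this rearranges to
\[\sum_{t\in T}s_t\ge p\theta-2-\frac{2\theta}L-2(p-2)\delta.\]
Let $\delta\to0$ and then $L\to\infty$. The bound on the average follows by averaging over $T$. If $\alpha$ is neutral, $s_t$ does not depend on $t$.
\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
Identify $I$ with $\mathbb R/\mathbb Z$, ignoring an endpoint. We choose dense open sets $O_1,O_2,\dots$ recursively. Given $O_n$, the function $(\xi_1,\dots,\xi_n)\mapsto\lambda\bigl(\bigcap_j(O_n+\xi_j)\bigr)$ is continuous and positive on a compact space, so it has a minimum $\delta_n>0$. Dense open sets can have arbitrarily small measure, so we may require $\lambda(O_{n'})\le2^{-n'}\delta_n/n$ for all $n<n'$.

The sets $Z_n=O_n\setminus\bigcup_{n'>n}O_{n'}$ are pairwise disjoint, and any $n$ translates of $Z_n$ intersect in measure at least $(1-2^{-n})\delta_n>0$. Choose the partition so that each $I_\omega$ contains infinitely many $Z_n$. Then any finitely many translates of $I_\omega$ intersect in positive measure. Each element of $\Gamma$ uses only finitely many translations to move points. Hence $\bigcap_j\gamma_jI_\omega$ contains an intersection of finitely many translates of $I_\omega$.
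\end{proof}

\subsection{Proof of Theorem 2 and the Corollaries}
\begin{proof}
Let $\mathbb N=\{1,2,\dots\}$, and let $\Omega$ consist of the finite sets $\omega\subseteq\mathbb N^2$ with $\sum_{(n,l)\in\omega}1/n\le1$. Take the partition from \textbf{Lemma 4}, and put
\[A_{n,l}=\bigcup_{\omega\not\ni(n,l)}I_\omega.\]
For fixed $n$, each individual lies outside at most $n$ of the sets $A_{n,l}$. So every weighting satisfies $\sum_l(1-\nu(A_{n,l}))\le n$, and
\begin{equation}\label{large}\lim_{l\to\infty}\nu(A_{n,l})=1.\end{equation}
For $f\in\mc F$, define
\[U(f)=\inf\Bigl\{a+\sum_{j=1}^q\frac1{n_j}\ \Bigm|\ f\le a+\sum_{j=1}^q\one_{\gamma_jA_{n_j,l_j}}\Bigr\},\]
where $a\ge0$, $q\ge0$, $(n_j,l_j)\in\mathbb N^2$ and $\gamma_j\in\Gamma$. This function is $\Gamma$-invariant, and $U(f)\le\sum_jU(f_j)$ whenever $f$ is at most a finite sum $\sum_jf_j$. Also $U(f)\le\esssup f$ and $U(\one_{A_{n,l}})\le1/n$.

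We claim that $U(1)=1$. Consider a bound for $f=1$ with $\sum_j1/n_j<1$. The set $\omega$ of its pairs $(n_j,l_j)$ belongs to $\Omega$, and $I_\omega$ is disjoint from every $A_{n_j,l_j}$. All the indicators therefore vanish on $\bigcap_j\gamma_jI_\omega$, which has positive measure. This forces $a\ge1$ and proves the claim.

Now put
\[F(f)=\med\left\{1-U(1-f),\ \tfrac12,\ U(f)\right\}.\]
Then $F$ is monotone and $F(1-f)=1-F(f)$. Since $U(f)+U(1-f)\ge1$,
\begin{equation}\label{coh}\essinf f\le1-U(1-f)\le F(f)\le U(f)\le\esssup f.\end{equation}
Moreover, for any finite list in $\mc F$,
\begin{equation}\label{cover}\sum_jf_j\ge1\implies\sum_jF(f_j)\ge1.\end{equation}
This is clear if two of the terms $F(f_j)$ are at least $\frac12$. Otherwise, after renumbering, $F(f_j)<\frac12$ for all $j\ge2$, and then $F(f_j)=U(f_j)$ for these $j$. Since $1-f_1\le\sum_{j\ge2}f_j$, we get $F(f_1)\ge1-U(1-f_1)\ge1-\sum_{j\ge2}F(f_j)$, as required.

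For a row $r$ and types $t\ne t'$, we have $F(r_t)+F(r_{t'})\le F(r_t)+F(1-r_t)=1$. Summing over pairs of types gives $\sum_tF(r_t)\le p/2$, while \eqref{cover} gives $\sum_tF(r_t)\ge1$. So we may define
\[G(r)_t=\frac{F(r_t)}{\sum_{t'}F(r_{t'})},\qquad\text{and then}\qquad\frac2pF(r_t)\le G(r)_t\le F(r_t).\]
The resulting rule $\beta$ is symmetric, anonymous and neutral by construction. It is zero unanimous by \eqref{coh}, and $\frac2p$-surjective by \eqref{cover}. Any row with $r_t=\one_{A_{n,l}}$ has $G(r)_t\le1/n$. By \eqref{large}, $s_t(\beta,\nu)\le1/n$ for every $n$, so $\beta$ is weightless.

The mixture $u\alpha_\lambda+(1-u)\beta$ gives each type at least $u+(1-u)\frac2p=\theta$, and it inherits the other assumptions. On the rows just used, it gives type $t$ a share of at most $u+1/n$. So its secured shares are at most $u$.

Corollary 1 follows from this construction and \textbf{Theorem 1}, since $\theta>2/p$ is possible only when $p\ge3$. When $p=2$, we have $G(r)_t=F(r_t)$, so $\beta$ is an FCAF and is coherent by \eqref{coh}. Corollary 2 now follows from \textbf{Proposition 1}.
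\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
(a) It suffices to construct a symmetric, weightless, $\frac12$-admissible rule $\beta'$. The rule $(2\theta-1)\alpha_\lambda+(2-2\theta)\beta'$ then has the required properties.

Let $\Omega$ be the countable set of maps $\omega$ into $[p]$ whose domain is a subset of $\mathbb N\times[p]$ with at most $p$ elements. Partition $I$ into sets $I_\omega$ of positive measure. For $(l,t)\in\mathbb N\times[p]$, let $w^{l,t}$ be the row that equals $\e_{\omega(l,t)}$ on $I_\omega$ if $\omega(l,t)$ is defined, and $\e_t$ otherwise. Call it a \textsl{marked row of type $t$}. Different pairs give different rows, and no coordinate of a marked row is the zero function.

Call two rows \textsl{compatible} if every coordinate of their sum is at most $1$. No two marked rows, equal or not, are compatible, because some $\omega$ sends both to the same type. Say that a row $r$ has \textsl{tag $t$} if $r_t$ is not the zero function, $r$ is compatible with a marked row of type $t$, and $r$ is compatible with no marked row of another type. A row has at most one tag, and a marked row has none. Reading $t+1$ modulo $p$, put
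\[R(r)=\begin{cases}\lambda(r)+\lambda(r_t)(\e_{t+1}-\e_t)&\text{if $r$ is a marked row of type $t$,}\\ \frac12\lambda(r)+\frac12\e_t&\text{if $r$ has tag $t$,}\\ \lambda(r)&\text{otherwise.}\end{cases}\]
The symmetric rule $\beta'$ given by $R$ is zero unanimous. Since $\sum_l(1-w^{l,t}_t)\le p$, every weighting has $\nu(w^{l,t}_t)\to1$ as $l\to\infty$. As $R(w^{l,t})_t=0$, the rule is weightless.

It remains to check $\frac12$-surjectivity. Fix a profile and a type $t$. If the profile contains no marked row of type $t$, each of its rows has $R(r)_t\ge\frac12\lambda(r_t)$, so the social total is at least $\frac12$. Suppose instead that it contains $w^{l,t}$. It is enough to show that another of its rows has tag $t$.

Since $m=p$, all type totals equal $1$, so each of the other $p-1$ rows is compatible with $w^{l,t}$. Suppose that none has tag $t$. Then each either has $r_t=0$, or is compatible with some $w^{l',t'}$ with $t'\ne t$. Choose one such pair $(l',t')$ for each row of the latter kind. Let $\omega$ send all these pairs to $t$, and send $(l,t)$ to $t+1$. On $I_\omega$, every row of the profile has share $0$ in type $t$. This contradicts the definition of a profile.

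\vspace{0.3cm}

(b) Take $\nu$ and the objects from \textbf{Lemma 2}. Fix $t$, write $s_t=s_t(\alpha,\nu)$, put $D=p-3$, and let $0<\delta<D^{-3}$. Take the corresponding rows $w^1,\dots,w^N$ and put $b_l=1-w^l_t$. Choose distinct objects $z,z_0,z_1$ with $z\ne y_t$. For $t'\ne t$, consider the row
\[\tilde w^{l,t'}=b_l\,\e_t+(1-b_l)\,\e_{t'}.\]
Since $w^l_{t'}\le b_l$, it is compatible with $w^l$, and their shares of type $t$ add up to $1$. \textbf{Lemma 1}(c) gives $R_z(\tilde w^{l,t'})_t\ge\theta-s_t-\delta$. Therefore
\begin{equation}\label{clean}R_z(\tilde w^{l,t'})_{t'}\le1-\theta+s_t+\delta.\end{equation}

Choose distinct types $\tau_0,\tau_1$ other than $t$, and let $T$ consist of the remaining $D$ types. Apply \textbf{Lemma 3} and fix an outcome with $|E'|\ge(1-\delta)|E|$. Split $E$ into perfect matchings indexed by $T$, and write $g_{v,t'}$ for the piece at $v$ of the edge in the matching $t'$. With $j=0$ for left vertices and $j=1$ for right vertices, put
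\[r^v=\sum_{t'\in T}g_{v,t'}\,\e_{t'}+\Bigl(1-\sum_{t'\in T}g_{v,t'}\Bigr)\e_{\tau_j},\qquad a^v=R_{z_j}(r^v).\]

Let $vv'\in E'$ have label $l$ and belong to the matching $t'$. Consider $r^v+r^{v'}+\tilde w^{l,t'}$. Its coordinate $t'$ equals $1$ by (i), and its other coordinates in $T$ are at most $1$ by (iii). Each of the types $t,\tau_0,\tau_1$ occurs in only one of the three rows. So \textbf{Lemma 1}(c) and \eqref{clean} give
\[a^v_{t'}+a^{v'}_{t'}\ge2\theta-1-s_t-\delta.\]
Summing over $E'$ yields $|V|\ge|E|(2\theta-1-s_t-2\delta)$. Substitute $|E|=(p-3)|V|/2$ and let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
If $\theta\le2/p$, then $G$ is a $\theta$-scheme, and $\kappa(G)=0$ by \textbf{Proposition 1}. From now on, $\theta>2/p$.

\gap\textsl{Lower bound.} Let $R$ be a $\theta$-scheme. Fix an integer $d\le p$ with $\theta>2/d$, and put $\kappa=(\theta-2/d)/(1+\ln d)$. Apply \textbf{Lemma 2}(a) to the functions $R(r)_1-\kappa r_1$, where $r$ ranges over all rows. By neutrality, the first alternative gives $\kappa(R)\ge\kappa$. We rule out the second.

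The second alternative gives rows $w^1,\dots,w^M$ such that
\[\bar R:=\frac1M\sum_jR(w^j)_1<\kappa\mu,\qquad\text{where }\mu=\essinf\frac1M\sum_jw^j_1\in(0,1].\]
Let $q=\lceil(\ln d)/\mu\rceil$. Then $q\le(1+\ln d)/\mu$, so $q\bar R<\theta-2/d$. For $l=(j_1,\dots,j_q)\in[M]^q$, put $b_l=\prod_h(1-w_1^{j_h})$. We have $b_l+\sum_hw_1^{j_h}\ge1$, and the average of the $b_l$ is at most $(1-\mu)^q<1/d$.

Apply \textbf{Lemma 3} with $D=d$ and any $\delta>0$. Split $E$ into perfect matchings indexed by the types $1,\dots,d$, and define $g_{v,t}$ as before. By (ii), each vertex has a row $r^v$ with $r^v_t\ge g_{v,t}$ for all $t\le d$. Let $vv'\in E'$ belong to the matching $t$ and have label $(j_1,\dots,j_q)$. Take $r^v$, $r^{v'}$ and the $q$ rows obtained from $w^{j_1},\dots,w^{j_q}$ by exchanging types $1$ and $t$. Neutrality and \textbf{Lemma 1}(a), with $m=q+p+1$, give
\[R(r^v)_t+R(r^{v'})_t\ge\theta-\sum_hR(w^{j_h})_1.\]
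The right side is at most $1$, and its mean over all labels is $\theta-q\bar R$. Summing over $E'$ and taking expectations gives $|V|\ge|E|(\theta-q\bar R-\delta)$. Since $|E|=d|V|/2$ and $\delta$ is arbitrary, $q\bar R\ge\theta-2/d$, a contradiction.

For the asymptotics, write $\Lambda=\ln(1/\theta)$ and take $d=\min\{p,\lceil\Lambda/\theta\rceil\}$. For small $\theta$, we have $\theta-2/d\ge(1-2/\Lambda)(\theta-2/p)$ and $1+\ln d\le(1+o(1))\Lambda$, uniformly in $p$.

\gap\textsl{Upper bound.} Let $\theta$ be small, and now put
\[q=\lfloor\Lambda-4\ln\Lambda\rfloor,\qquad n=\lceil q^3\exp(q)\rceil.\]
Then $2n/p<n\theta\le1/\Lambda+\theta$, which tends to $0$.

Divide $I$ into $n$ equal intervals. Let each choose, independently and uniformly, a subset of $[q^4]$ of size $q^3$. Let $C_l$ be the union of the intervals that chose $l$. An interval avoids $q^2$ given indices with probability at least
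\[\Bigl(1-\frac{q^3}{q^4-q^2}\Bigr)^{q^2}\ge\exp(-q-1)\]
for large $q$. So the probability that some $q^2$ of the sets $C_l$ cover $I$ is at most $q^{4q^2}\exp(-q^3/3)$, which is less than $1$ for large $q$. Fix a choice in which no $q^2$ of them cover $I$, and define
\[W(f)=\inf\Bigl\{\frac j{q^2}+n\lambda(g)\ \Bigm|\ j\ge0,\ g\ge0,\ f\le\one_{C_{l_1}}+\dots+\one_{C_{l_j}}+g\Bigr\}.\]
Like $U$, this function is monotone and subadditive. It satisfies $W(\one_{C_l})\le q^{-2}$ and $W(f)\le n\lambda(f)$. Also $W(1)\ge1$, because fewer than $q^2$ sets leave a whole interval uncovered.

Put $\eta=(\theta-2/p)/(1-2n/p)$. Since $n\theta\le1$, we have $\eta n\le1$. Define
\[R(r)_t=\eta W(r_t)+\Bigl(1-\eta\sum_{t'}W(r_{t'})\Bigr)G(r)_t.\]
The coefficient of $G(r)_t$ lies between $1-\eta n$ and $1$, so $R(r)\in\Delta$. The map $R$ is neutral and zero unanimous. For every $m$, it gives each type a total of at least $\eta+(1-\eta n)\frac2p=\theta$. Hence it is a $\theta$-scheme.

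Suppose that $R(r)_1\ge\kappa\,\nu(r_1)$ for all rows. Every individual belongs to a fraction $1/q$ of the sets $C_l$, so $\nu(C_l)\ge1/q$ for some $l$. A row with $r_1=\one_{C_l\cap A_{n',l'}}$ has $R(r)_1\le\eta/q^2+1/n'$. Let $l'\to\infty$, using \eqref{large}, and then let $n'\to\infty$. We obtain $\kappa/q\le\eta/q^2$. Therefore
\[K(p,\theta)\le\frac\eta q\le\frac{\theta-2/p}{(1-n\theta)q}=(1+o(1))\,\frac{\theta-2/p}{\ln(1/\theta)},\]
where the error term depends only on $\theta$.
\end{proof}

\end{document}
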